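\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{About the Number of Species Needed in a Network of Chemostats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrary networks of chemostats at steady state, with one nutrient, constant yields, and no mortality or biomass retention. The ratio $s$ of output to input nutrient being prescribed, we compare the minimal volume for the best $k$ species of a pool with the minimal volume for the whole pool. For Monod growth functions, and more generally for rescaled copies of one smooth, strictly concave, saturating curve, we show that the supremum of this ratio over all pools tends to $\sinh z/z$ when $s\to0$ and $\log\log(1/s)/(2k)\to z$. We also find its exact order for each fixed $k$. The proofs rest on a lower bound on the volume that holds for all networks and all smooth, increasing, concave growth functions, and that determines the minimal volume within a factor $14$ when $s\le1/4$.\\
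{\bf Key-words.} Chemostat, networks, optimal design, biodiversity, over-yielding.
\end{abstract}

\section{Introduction}

A central object in the study of biodiversity is the curve that relates the performance of an ecosystem to its number of species (see for instance \cite{TLT97}). Transgressive over-yielding, in which a mixture does better than the best monoculture (\cite{SHSL08}), concerns the beginning of this curve. One would also like to know how long the curve keeps improving and how it saturates, that is, how many species are really needed.

In a single chemostat with one nutrient, the species with the lowest break-even concentration is enough (\cite{SW95}), so the question is one about spatial structure. For one species, the design of interconnected tanks is a classical subject (\cite{B66,HRT03,HRG11}), and convex relaxations are available for general networks (\cite{TR21}). For several species, it is known that inhomogeneity allows coexistence (\cite{SF79}), but that an optimally designed series of two tanks does not sustain it, for a broad class of growth functions (\cite{RHM08}). The closest work to ours is that of Dochain, De Leenheer and Rapaport \cite{DLR12} (see also \cite{R18}). They proved that two species with crossing growth curves, placed in two suitable parallel tanks, do better than either species in the same tanks, and they asked how large the gain can be. We know of no earlier result that quantifies the benefit of additional species when the network is arbitrary.

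Here every community is allowed its own best network, with any number of tanks, by-passes and recirculation loops. Performance is the total volume needed to reduce the nutrient to a fraction $s$ of its input value. Let $\Gamma_k(s)$ be the largest factor by which this volume can increase when a pool of species is replaced by its best $k$ members. Our main result, for Monod pools and more generally for pools whose growth curves share one shape, is the saturation law
\[
\Gamma_k(s)\longrightarrow\frac{\sinh z}{z}\qquad\text{when } s\to0\ \text{ and }\ \frac{\log\log(1/s)}{2k}\to z .
\]
The limit does not depend on the shape. In particular, no fixed number of species suffices for all $s$, although there is only one nutrient.

We first study pools of any size. We show that parallel pure cultures followed by one series of tanks are optimal up to an absolute constant. Then we prove the saturation law, and finally we treat the case where $k$ is fixed.

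Three ideas are borrowed. The use of convexity to handle all networks at once comes from the theory of attainable regions (\cite{FH97}). Growing a specialist in a side stream is the ``enricher reactor'' of waste water engineering (\cite{CS91}). Rounding to a shifted geometric grid, which produces the factor $\sinh z/z$, is Roundy's device for lot sizing (\cite{Ro85}), used here in the randomized form of \cite{TB01}.

\section{Any number of species}

\subsection{Networks of reactors}

A \emph{pool} $P$ is a finite non-empty set of species. Their growth functions $f_i$ are $C^1$ and concave, with $f_i(0)=0$ and $f_i'>0$. Yields are constant, and each biomass is measured in units of nutrient. The feed is sterile, and its flow rate and concentration are normalized to $1$.

A \emph{network} has finitely many tanks, with volumes $V_j$. Tank $j$ receives a flow $Q_j^{in}$ from the feed, and sends flows $Q_{jl}$ to tank $l$ and $Q_j^{out}$ to the outlet. We require
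\[
Q_j:=Q_j^{in}+\sum_lQ_{lj}=Q_j^{out}+\sum_lQ_{jl},\qquad \sum_jQ_j^{in}\le1,
\]
and the rest of the feed goes directly to the outlet. Diffusion is represented by two equal and opposite flows. Every tank is assumed to be reachable from the feed. The nutrient $S_j$ and the biomass vector $y^j=(y^j_i)_{i\in P}$ satisfy
\begin{align*}
V_j\dot S_j&=Q_j^{in}+\sum_lQ_{lj}S_l-Q_jS_j-V_j\sum_if_i(S_j)y_i^j,\\
V_j\dot y_i^j&=\sum_lQ_{lj}y_i^l-Q_jy_i^j+V_jf_i(S_j)y_i^j .
\end{align*}
Inequalities between vectors are componentwise, the unit vectors are $\ee_i$, and we put
\[
|y|=\sum_iy_i,\qquad \Delta=\{y\ge0:\ |y|<1\},\qquad S(y)=1-|y|,\qquad r(y)=\big(y_if_i(S(y))\big)_i .
\]
At a non-negative steady state, $S_j+|y^j|$ is an average of the same quantity over the inflows of tank $j$, so it equals $1$ by the maximum principle. Moreover $S_j>0$, since a zero value would propagate upstream to the feed. Steady states are thus the solutions in $\Delta$ of
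\begin{equation}\label{steady}
Q_jy^j=\sum_lQ_{lj}y^l+V_j\,r(y^j).
\end{equation}
The \emph{output} is $x=\sum_jQ_j^{out}y^j$, and the nutrient concentration at the outlet is $S(x)$.

Let $T(x)=T_P(x)$ be the infimum of $\sum_jV_j$ over the networks having a steady state with output $x$. The minimal volume for the target $s$ is
\[
V(P,s)=\inf\{T_P(x):\ x\in\Delta,\ S(x)\le s\}.
\]
Throughout the paper, $0<s\le1/4$, $L=\log(1/s)$ and $\Lambda=\log L$. For $y\ge0$ we write
\[
F_y(u)=\sum_iy_if_i(u),\qquad C(y)=\sum_i\frac{y_i}{f_i(1)},\qquad I(y)=\int_s^1\frac{du}{F_y(u)} .
\]
By concavity, $F_y(u)/u$ is non-increasing. Our first Lemma lists the constructions that we use.

\begin{lemma}\label{build}
\begin{enumerate}
\item[(a)] $T$ is convex and $T(0)=0$.
\item[(b)] If $0<u<1$ and $|y|\le1-u$, then $\displaystyle T(y)\le\sum_i\frac{y_i}{(1-u)f_i(u)}\le\frac{C(y)}{u(1-u)}$.
\item[(c)] If $y\in\Delta$, $t>0$ and $y-tr(y)\ge0$, then $T(y)\le t+T(y-tr(y))$.
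\item[(d)] If $y\in\Delta\setminus\{0\}$ and $\eta>0$, there exists $x\ge y$ in $\Delta$ with $S(x)\le s$ and
\[
T(x)\le T(y)+\int_s^{\max(s,S(y))}\frac{du}{F_y(u)}+\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply the flows and volumes of two networks by $\alpha$ and $1-\alpha$ and put them in parallel. For (b), grow each species alone, in a tank with flow $y_i/(1-u)$ and dilution rate $f_i(u)$, and by-pass the remaining feed. For (c), send a stream of composition $y-tr(y)$ through a tank of volume $t$.

For (d), let $0<u<S(y)$. By continuity there is $t>0$ such that the vector $y'$ given on the support of $y$ by $y'_i=y_i/(1-tf_i(u))$ satisfies $y'\ge y$ and $S(y')=u$. Then $y=y'-tr(y')$ and $S(y)-u=tF_{y'}(u)\ge tF_y(u)$. We repeat this along a fine partition of $[s,S(y)]$ and apply (c). The added volume is at most a Riemann sum of the integral.
\end{proof}

\subsection{Lower bounds on the volume}

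For a convex function $\Phi:\Delta\to\mathbb R$, let
\[
\D\Phi(y)=\lim_{t\downarrow0}\frac{\Phi(y)-\Phi(y-tr(y))}{t}.
\]
The quotient is non-increasing in $t$, so it is at most $\D\Phi(y)$ whenever it is defined.

\begin{lemma}\label{balance}
If $\Phi$ is convex, $\Phi(0)=0$ and $\D\Phi\le\kappa$ on $\Delta$, with $\kappa>0$, then $\Phi\le\kappa T$.
\end{lemma}

\begin{proof}
By (\ref{steady}) and convexity,
\[
Q_j\Phi(y^j)\le\kappa V_j+Q_j\Phi\Big(y^j-\frac{V_j}{Q_j}r(y^j)\Big)\le\kappa V_j+\sum_lQ_{lj}\Phi(y^l).
\]
Summing over $j$ gives $\kappa\sum_jV_j\ge\sum_jQ_j^{out}\Phi(y^j)\ge\Phi(x)$.
\end{proof}

The next Lemma is the key estimate. It shows that no network removes nutrient much faster than a plug flow reactor that would contain its output biomass from the start.

\begin{lemma}\label{key}
Let $x\in\Delta$ with $S(x)\le s$, let $F=F_x$, and let $\beta\in[s,1/4]$. There is a convex function $\Phi$ with $\Phi(0)=0$ such that
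\begin{enumerate}
\item[(i)] $0\le\Phi\le2/F(1)+2I(x)$;
\item[(ii)] $\displaystyle\Phi(x)\ge\int_s^\beta\frac{du}{F(u)}-\frac{\beta}{F(\beta)}$;
\item[(iii)] $\D\Phi\le1$, and $\D\Phi(y)\le0$ whenever $|r(y)|>2F(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=4\beta$, $H_y(u)=4F_y(u/4)$ and $H=H_x$. Notice that $H\ge F$. For $\theta\in[s,\sigma]$, consider the affine function of $y$
\[
\psi_\theta(y)=\frac{2(\theta-S(y))}{H(\theta)}+\int_\theta^\sigma\frac{2H(u)-H_y(u)}{H(u)^2}\,du-\frac{\sigma H_y(\sigma)}{H(\sigma)^2},
\]
and let $\Phi=\max(0,\max_\theta\psi_\theta)$. As $H$ is increasing and $\sigma\le1$, one has $\psi_\theta(0)\le0$, so $\Phi(0)=0$. Dropping the negative terms gives (i). Property (ii) follows from
\[
\psi_s(x)\ge\int_s^\sigma\frac{du}{H(u)}-\frac\sigma{H(\sigma)}=\int_{s/4}^\beta\frac{du}{F(u)}-\frac\beta{F(\beta)} .
\]

If $\Phi(y)=0$, then $\D\Phi(y)\le0$. Suppose that $\Phi(y)=\psi_\theta(y)>0$, and write $S(y)=\lambda\theta$. We claim that
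\begin{equation}\label{active}
\lambda\le1\qquad\text{and}\qquad H_y(\theta)\le2(1-\lambda)H(\theta).
\end{equation}
If $\theta=\sigma$, this follows from $\psi_\sigma(y)>0$. If $\theta<\sigma$, maximality gives
\[
0\ge\partial_\theta\psi_\theta(y)=\frac{H_y(\theta)-2(1-\lambda)\theta H'(\theta)}{H(\theta)^2},
\]
and we use $0<\theta H'(\theta)\le H(\theta)$. Since $F_y$ is concave and non-decreasing, (\ref{active}) implies
\[
|r(y)|=F_y(\lambda\theta)\le\max(\lambda,\tfrac14)H_y(\theta)\le2\max(\lambda,\tfrac14)(1-\lambda)H(\theta)\le\tfrac12H(\theta)\le2F(\beta).
\]
Finally, $H_y$ is non-decreasing in $y$, so $\D\Phi(y)\le\D\psi_\theta(y)\le2|r(y)|/H(\theta)\le1$.
\end{proof}

For $E\subset P$, let $y_E$ be the vector $y$ with the entries outside $E$ set to zero. When the species of $E$ are rare in the output, the volume spent on growing them can be added to a bound of the previous kind.

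\begin{lemma}\label{add}
Let $\Phi$ be convex with $\Phi(0)=0$, $\Phi\le M$ and $\D\Phi\le\kappa$, where $\kappa\ge1$. For all $E\subset P$, $\eta>0$ and $x\in\Delta$,
\[
\Phi(x)+C(x_E)\le(\kappa+\eta)T(x)+M|x_E|/\eta .
\]
\end{lemma}

\begin{proof}
The convex function $\Psi(y)=\max(0,\Phi(y)-M|y_E|/\eta)$ satisfies $\D\Psi\le\kappa$. Where $|y_E|\ge\eta$ it vanishes, so $\D\Psi\le0$ there. The function $C_E(y)=C(y_E)$ satisfies $\D C_E(y)\le|y_E|\le1$. Thus $\D(\Psi+C_E)\le\kappa+\eta$ everywhere, and Lemma \ref{balance} applies.
\end{proof}

\subsection{The minimal volume}

The design problem now reduces, up to a constant, to a convex minimization on a simplex.

\begin{proposition}\label{volume}
If $x\in\Delta$ and $S(x)\le s$, then
\begin{equation}\label{apriori}
C(x)\le T(x),\quad\frac1{F_x(1)}\le2T(x),\quad I(x)\le6T(x),\quad\frac{F_x(u)}u\ge\frac{\log(1/u)}{6T(x)}\ \text{ on }[s,1].
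\end{equation}
Moreover, with $J=\min\{C(y)+I(y):\ y\ge0,\ |y|\le1\}$, one has
\[
J/7\le V(P,s)\le2J .
\]
\end{proposition}

\begin{proof}
The first inequality is Lemma \ref{balance} for $\Phi=C$. The second follows from $9/16\le|x|^2\le C(x)F_x(1)$. Lemmas \ref{balance} and \ref{key} with $\beta=1/4$, together with $F_x(u)\ge uF_x(1)$, give
\[
I(x)\le T(x)+\frac{1+\log4}{F_x(1)}\le6T(x).
\]
The fourth inequality follows from $I(x)\ge u\log(1/u)/F_x(u)$. This also proves $J\le7V(P,s)$. For the upper bound, apply Lemma \ref{build}(b) to $y/2$ with $u=1/2$, and then Lemma \ref{build}(d).
\end{proof}

\begin{remark}\label{stable}
Our definitions allow unstable steady states, but this has no effect on $T$. Fix $t_0>0$, and define $T^\flat$ using only the networks built from the tanks of Lemma \ref{build}(b) by the operations (a) and (c), with $t\le t_0$. Then $T^\flat$ is convex and $\D T^\flat\le1$, so $T^\flat=T$ by Lemma \ref{balance}. These networks have no loops. A tank of type (b) converges to its steady state when it is inoculated with its own species only (\cite{SW95}). For small $t_0$, each further tank is a contracting system on a bounded absorbing set, with a converging input, so it converges too.
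\end{remark}

\section{A limited number of species}

Let $V_k(P,s)$ be the minimum of $V(P',s)$ over the pools $P'\subset P$ with at most $k$ species. We begin with a rough estimate, valid for all the growth functions of the previous section.

\begin{lemma}\label{cara}
Let $x\ge0$ be non-zero, $R>1$ and $n\ge1$. There is $x'\ge0$ with at most $n+3$ non-zero entries such that $|x'|=|x|$, $C(x')=C(x)$ and
\[
\frac1{F_{x'}(u)}\le\frac R{F_x(u)}+\frac1{R^nF_x(1)\,u}\qquad(0<u\le1).
\]
\end{lemma}

\begin{proof}
Let $c(u)=F_x(u)/u$. For each $j\in\{0,\dots,n\}$ such that $c$ takes the value $R^jc(1)$ on $(0,1]$, let $u_j$ be the largest point where it does. By Carath\'eodory's theorem for cones, some $x'\ge0$ with at most $n+3$ non-zero entries gives the same values as $x$ to $|\cdot|$, to $C$, and to the forms $y\mapsto F_y(u_j)$. Given $u$, take the largest $j\le n$ with $c(u)\ge R^jc(1)$. Then $u\le u_j$, so $F_{x'}(u)/u\ge R^jc(1)\ge\min(c(u)/R,R^nc(1))$.
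\end{proof}

\begin{proposition}\label{rough}
For every pool and every $k\ge4$, one has $V_k(P,s)\le18\,L^{1/(k-3)}\,V(P,s)$.
\end{proposition}

\begin{proof}
Let $S(x)\le s$, and apply Lemma \ref{cara} with $n=k-3$ and $R=L^{1/n}$. By Proposition \ref{volume}, $V_k(P,s)\le2C(x')+2I(x')\le(2+12R+4)T(x)$.
\end{proof}

For the sharp results, we fix a \emph{shape}: a $C^1$, strictly concave function $h$ on $[0,\infty)$ with $h(0)=0$, $h'(0)=1$ and $h(+\infty)=1$. A pool has shape $h$ if
\[
f_i(u)=m_i\,h(u/K_i),\qquad m_i,K_i>0 .
\]
The Monod functions correspond to $h(t)=t/(1+t)$, and the Tessier functions to $h(t)=1-e^{-t}$. The \emph{affinity} of species $i$ is $a_i=m_i/K_i$, and one has
\begin{equation}\label{minbound}
h(1)\min(m_i,a_iu)\le f_i(u)\le\min(m_i,a_iu).
\end{equation}

\begin{definition}
The over-yielding ratio of order $k$ is
\[
\Gamma_k(s)=\sup\left\{\frac{V_k(P,s)}{V(P,s)}:\ P\text{ is a pool of shape }h\right\}.
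\]
\end{definition}

We write $g(z)=\sinh z/z$, with $g(0)=1$.

\begin{theorem}\label{main}
Fix a shape $h$. If $s\to0$ and $k=k(s)$ satisfies $\log\log(1/s)/(2k)\to z\in[0,\infty)$, then
\[
\Gamma_k(s)\to g(z).
\]
Consequently, for each $\gamma>1$, the least $k$ such that $V_k(P,s)\le\gamma V(P,s)$ for all pools of shape $h$ is equivalent to $\log\log(1/s)/(2g^{-1}(\gamma))$ as $s\to0$.
\end{theorem}

The second statement follows from the first, because $\Gamma_k$ is non-increasing in $k$ and $g$ is strictly increasing. We prove the first in the next two subsections.

\subsection{A pool that needs many species}

\begin{proposition}\label{lower}
Under the assumptions of Theorem \ref{main}, $\liminf\Gamma_k(s)\ge g(z)$.
\end{proposition}

\begin{proof}
The pool contains a generalist, with $K_0=1$ and $m_0=\Lambda$. It also contains a set $E$ of specialists, indexed by the integers $n$ with $\Lambda<n\le L$, for which
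\[
K_n=e^{-n},\qquad m_n=\sqrt{ne^{-n}},\qquad\text{so that}\quad m_na_n=n,\quad m_n\le\sqrt{\Lambda/L}.
\]

\emph{The whole pool.} Let $y_0=1/4$ and $y_n=1/a_n$, so that $|y_E|=o(1)$. The vector $y$ is the midpoint of $\ee_0/2$ and $2y_E$. Applying Lemma \ref{build}(b) to these, with $u=1/2$ and $u=1/\Lambda$ respectively, we get
\[
T(y)\le o(1)+\frac1{(1-1/\Lambda)h(L/\Lambda)}\sum_{n\in E}\frac1n\le(1+o(1))\Lambda .
\]
Write $u=e^{-t}$. For all $t\ge0$ one has $F_y(u)/u\ge h(1)\Lambda/4$. For $3\Lambda\le t\le L$, each specialist with $n\le t-\Lambda$ contributes at least $Lh(1/L)=1-o(1)$ to $F_y(u)/u$. Therefore
\[
I(y)\le\frac{12}{h(1)}+(1+o(1))\int_{3\Lambda}^L\frac{dt}{t-2\Lambda-1}\le(1+o(1))\Lambda,
\]
and $V(P,s)\le(2+o(1))\Lambda$ by Lemma \ref{build}(d).

\emph{A pool $P'\subset P$ with at most $k$ species.} Let $x$ be an output for $P'$ with $S(x)\le s$, and let $\tau=T_{P'}(x)$. We must show that $\tau\ge(2g(z)-o(1))\Lambda$, so we may assume $\tau\le3g(z)\Lambda$. Then $|x_E|\le\tau\sqrt{\Lambda/L}$ by (\ref{apriori}). Hence $x_0\to1$, and $F_x(1)\ge1$ for small $s$. We apply Lemma \ref{add} to the function of Lemma \ref{key}, with $\beta=1/4$, $M=O(\Lambda)$ and $\eta=1/\Lambda$. This gives
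\begin{equation}\label{sum}
C(x_E)+I(x)\le\tau+O(1).
\end{equation}
Put $v_n=a_nx_n$ for $n\in E$, and $W(t)=\Lambda+1+\sum_{n\in E,\,n\le t}v_n$. On the one hand,
\[
C(x_E)\ge\sum_{n\in E}\frac{v_n}n=\int_0^\infty\frac{W(t)-\Lambda-1}{t^2}\,dt\ge\int_{2\Lambda}^L\frac{W(t)}{t^2}\,dt-1 .
\]
In particular $\sum v_n\le L\tau$. On the other hand, at $u=e^{-t}$, (\ref{minbound}) gives $x_nf_n(u)/u\le v_n\min(1,e^{t-n})$. The specialists with $n>t+2\Lambda$ thus contribute at most $\tau/L\le1$ to $F_x(u)/u$. It follows that $F_x(u)/u\le W(t+2\Lambda)$, and $I(x)\ge\int_{2\Lambda}^Ldt/W(t)$.

The function $W$ is constant on each of at most $k+1$ intervals that partition $[2\Lambda,L]$. On such an interval, with endpoints $t_1<t_2$,
\[
\int_{t_1}^{t_2}\Big(\frac1W+\frac W{t^2}\Big)dt=(t_2-t_1)\Big(\frac1W+\frac W{t_1t_2}\Big)\ge\frac{2(t_2-t_1)}{\sqrt{t_1t_2}}=4\sinh\Big(\frac12\log\frac{t_2}{t_1}\Big).
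\]
By (\ref{sum}) and the convexity of $\sinh$ on $[0,\infty)$,
\[
\tau+O(1)\ge4(k+1)\sinh\frac{\log(L/(2\Lambda))}{2(k+1)}=(2g(z)+o(1))\Lambda .\qedhere
\]
\end{proof}

\subsection{Selection of species in an arbitrary pool}

\begin{proposition}\label{upper}
Fix $h$, $z>0$ and $0<\varepsilon<1/10$. For every pool $P$ of shape $h$ and every $x\in\Delta$ with $S(x)\le s$, there is a pool $P'\subset P$ with at most $(\frac1{2z}+\varepsilon+o(1))\Lambda$ species such that
\[
V(P',s)\le\big((1-\varepsilon)^{-7}g(z)+\varepsilon+o(1)\big)\,T_P(x).
\]
The terms $o(1)$ tend to $0$ with $s$, uniformly in $P$ and $x$.
\end{proposition}

This completes the proof of Theorem \ref{main}. Indeed, if $\Lambda/(2k)\to z_0$ and $z>z_0$, then for small $\varepsilon$ the pool $P'$ eventually has at most $k$ species. Letting $\varepsilon\to0$ and then $z\to z_0$ gives $\limsup\Gamma_k(s)\le g(z_0)$.

The idea is to divide the volume of an arbitrary network among three tasks: producing the bulk of the biomass, growing the slow species, and removing the last traces of nutrient. The first task needs only $o(\Lambda)$ species. A random selection of the slow species multiplies the expected cost of each of the other two by at most $g(z)$, up to small errors.

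\begin{proof}
Multiplying all the $m_i$ by one constant, we may assume $T_P(x)=1$. With $F=F_x$, (\ref{apriori}) reads
\begin{equation}\label{norm}
C(x)\le1,\qquad F(1)\ge\tfrac12,\qquad I(x)\le6,\qquad \frac u{F(u)}\le\frac6{\log(1/u)}\ \text{ on }[s,1).
\end{equation}
Below, $s$ is small, and all implied constants and rates depend only on $h,z,\varepsilon$. We fix $\omega\in(0,1)$ such that $h(t)\ge(1-\varepsilon)t$ for $t\le\omega$, and $h(t)\ge1-\varepsilon$ for $t\ge1/\omega$.

\medskip\noindent\emph{Step 1: a separation of scales.}
Let $\rho_1=1/\log\Lambda$ and $\rho_{n+1}=\rho_n^{12}$. The intervals $[\rho_n^6,\sqrt{\rho_n})$ are disjoint, and the number of $n$ with $\rho_n\ge1/\Lambda$ tends to infinity. As $C(x)+I(x)\le7$, there is $\rho\in[1/\Lambda,1/\log\Lambda]$ such that
\begin{equation}\label{gap}
\int_{\rho^6}^{\sqrt\rho}\frac{du}{F(u)}+\sum_{\rho^6\le f_i(1)<\rho^2}\frac{x_i}{f_i(1)}=o(1).
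\end{equation}
We call species $i$ \emph{slow} if $f_i(1)<\rho^2$, \emph{fast} if $f_i(1)>\rho^{-2}$, and \emph{moderate} otherwise. Let $E$ be the set of slow species. Then $|x_E|\le\rho^2$.

\medskip\noindent\emph{Step 2: representatives for the bulk.}
Cut $[\rho^2,\rho^{-3}]$ into $O(\log\Lambda)$ intervals whose endpoints have ratio at most $1/(1-\varepsilon)$. Group the moderate species into classes according to the interval that contains $m_i$. The moderate species with $m_i>\rho^{-3}$ form one more class, and the fast species form another. In each non-empty class choose a species of largest affinity, and let $\varphi(i)$ be the one chosen in the class of $i$. These species form a pool $P_1$ of size $O(\log\Lambda)$. We denote the fast one by $*$. If there is none, the terms that involve $*$ are omitted.

For $0<u\le1$, one has
\begin{equation}\label{dom}
f_{\varphi(i)}(u)\ge(1-\varepsilon)f_i(u)\qquad\text{if $i$ is moderate, or if $i$ is fast and }f_*(u)\le1/\rho .
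\end{equation}
For the classes given by intervals, this holds because $mh(au/m)$ is non-decreasing in $m$ and in $a$. In the two other cases, $h(u/K_{\varphi(i)})=f_{\varphi(i)}(u)/m_{\varphi(i)}\le\rho$. Hence $u/K_{\varphi(i)}\le\omega$, and $f_{\varphi(i)}(u)\ge(1-\varepsilon)a_{\varphi(i)}u\ge(1-\varepsilon)f_i(u)$.

The bulk stream of our network will be
\[
p=(1-2\rho)\sum_{i\notin E}x_i\ee_{\varphi(i)}+\rho\,\ee_*,\qquad\text{for which}\quad\rho\le S(p)\le3\rho .
\]
Let $b(u)=\sum_{i\notin E}x_if_i(u)/u$. By (\ref{dom}), for each $u\in(0,1]$,
\begin{equation}\label{bulk}
F_p(u)\ge1\qquad\text{or}\qquad F_p(u)\ge(1-\varepsilon)^2\,u\,b(u).
\end{equation}

\medskip\noindent\emph{Step 3: the three costs add up.}
We show that
\begin{equation}\label{budget}
T_{P_1}(p)+C(x_E)+\int_s^{\sqrt\rho}\frac{du}{F(u)}\le\frac1{1-\varepsilon}+o(1).
\end{equation}
On the simplex of $P_1$, let $U(w)=\sup\{T_{P_1}(w'):0\le w'\le w\}$. This function is non-decreasing. It is convex, being the supremum of $T_{P_1}((\lambda_iw_i)_i)$ over $\lambda\in[0,1]^{P_1}$. By Lemma \ref{build}(b) it is finite, and $0\le U(w)\le\rho^{-3}$ when $|w|\le1-\rho$.

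If $0\le w'\le w$ and $t\max_if_i(1)\le1$, then $0\le w'-tr(w')\le w-tr(w)$, since $S(w')\ge S(w)$. Lemma \ref{build}(c) then gives $U(w)\le t+U(w-tr(w))$. By monotonicity, and by convexity for larger $t$,
\begin{equation}\label{U}
U(w)-U(w-tv)\le t\qquad\text{whenever } t>0,\ 0\le v\le r(w)\text{ and }tv\le w .
\end{equation}
If $|w|\le1-2\rho$ and $0\le v\le w$ with $v\neq0$, convexity also gives
\begin{equation}\label{lip}
U(w)-U(w-v)\le\frac{|v|}\rho\Big(U\Big(w+\rho\frac v{|v|}\Big)-U(w)\Big)\le\rho^{-4}|v| .
\end{equation}

For $y$ in the simplex of $P$, put
\[
Ay=(1-2\rho)\sum_{i\text{ moderate}}y_i\ee_{\varphi(i)},\qquad B(y)=U(Ay).
\]
As $S(Ay)\ge S(y)$, (\ref{dom}) gives $(1-\varepsilon)Ar(y)\le r(Ay)$. By (\ref{U}) and (\ref{lip}),
\begin{equation}\label{DB}
\D B(y)\le\min\Big(\frac1{1-\varepsilon},\ \rho^{-4}|r(y)|\Big).
\end{equation}
Moreover $p=Ax+p_*\ee_*$ and $f_*(S(p))\ge\rho f_*(1)\ge1/\rho$. Taking $w=p$, $v=p_*\ee_*/\rho$ and $t=\rho$ in (\ref{U}), we obtain $T_{P_1}(p)\le B(x)+\rho$.

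If $F(s)\le\rho^5$, let $\beta$ be the largest point of $[s,\rho^6]$ with $F(\beta)\le\rho^5$, and let $\Phi$ be given by Lemma \ref{key}. Otherwise let $\Phi=0$. The part of $[s,\rho^6]$ where $F>\rho^5$ contributes at most $\rho$ to $\int du/F$. By (\ref{norm}) and (\ref{gap}), we have in both cases
\[
0\le\Phi\le16,\qquad\Phi(x)\ge\int_s^{\sqrt\rho}\frac{du}{F(u)}-o(1).
\]
Where $|r(y)|\le2\rho^5$, (\ref{DB}) gives $\D(B+\Phi)\le1+2\rho$. Elsewhere $\D\Phi\le0$. Thus $\D(B+\Phi)\le1/(1-\varepsilon)$ everywhere. We apply Lemma \ref{add} to $B+\Phi$ and to the set $\{i:f_i(1)<\rho^6\}$, with $M=\rho^{-3}+16$ and $\eta=\rho$. The error term is at most $M\rho^5=o(1)$. The remaining slow species contribute $o(1)$ to $C(x_E)$, by (\ref{gap}). This proves (\ref{budget}).

\medskip\noindent\emph{Step 4: an auxiliary stream.}
Apply Lemma \ref{cara} with $R=e^{2/\varepsilon}$ and $n=\lceil\varepsilon\Lambda\rceil$, so that $R^n\ge L^2$. Then apply Lemma \ref{build}(b) and (d) to $x'/2$. We obtain a pool $P_2$ of at most $\varepsilon\Lambda+4$ species, and a vector $q$ with
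\begin{equation}\label{aux}
S(q)\le s,\qquad T_{P_2}(q)\le18R,\qquad\frac1{F_q(u)}\le\frac{2R}{F(u)}+\frac4{L^2u}.
\end{equation}
By (\ref{norm}), $F_q(u)/u\to\infty$ uniformly on $[s,\sqrt\rho]$.

This stream takes care of the set $X$ of those $u\in[s,\sqrt\rho]$ for which
\[
\sum_{K_i<u/\omega}x_if_i(u)>\varepsilon F(u).
\]
The function $h(t)-th'(t)$ is non-negative and non-decreasing, and its value $d$ at $\omega$ is positive by strict concavity. Thus $f_i(u)-uf_i'(u)\ge df_i(u)$ when $K_i<u/\omega$. Consequently $(u/F)'=(F-uF')/F^2$ is non-negative, and it is at least $d\varepsilon/F$ on $X$. By (\ref{norm}) and (\ref{aux}),
\begin{equation}\label{bad}
\int_X\frac{du}{F(u)}\le\frac{\sqrt\rho}{d\varepsilon F(\sqrt\rho)}=o(1),\qquad\text{hence}\qquad\int_X\frac{du}{F_q(u)}=o(1).
\end{equation}

\medskip\noindent\emph{Step 5: random selection of the slow species.}
Number the slow species with $K_i\le\varepsilon\omega$ as $1,\dots,N$, in order of non-increasing $K_i$. Put
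\[
W_j=1+\min\Big(L\Lambda,\ \sum_{i=1}^ja_ix_i\Big)\quad(0\le j\le N),
\]
and let $W(u)=W_j$, where $j$ is the number of these species with $K_i\ge u/\omega$. By (\ref{minbound}), the other slow species have $a_i\le\rho^2/(h(1)\varepsilon\omega)\le1$, so together they contribute at most $1$ to $F(u)/u$. For $u\in[s,\sqrt\rho]\setminus X$, we thus have $(1-\varepsilon)F(u)/u\le b(u)+W(u)$, unless $W(u)>L\Lambda$. In either case,
\begin{equation}\label{good}
\frac1{b(u)+W(u)}\le\frac u{(1-\varepsilon)F(u)}+\frac1{L\Lambda}.
\end{equation}

Let $\xi$ be uniformly distributed on $[0,2z)$. For $w>0$, let $[w]$ be the point of the grid $\{e^{\xi+2zl}:l\in\mathbb Z\}$ with $-z\le\log([w]/w)<z$. The map $w\mapsto[w]$ is non-decreasing, and $\log([w]/w)$ is uniform on $[-z,z)$. Hence
\[
\Ex\,[w]=g(z)\,w,\qquad\Ex\,\frac1{[w]}=\frac{g(z)}w .
\]
For $b\ge0$, the Cauchy--Schwarz inequality $(b+w)^2\le(b+[w])(b+w^2/[w])$ then yields
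\begin{equation}\label{mean}
\Ex\,\frac1{b+[w]}\le\frac{g(z)}{b+w}.
\end{equation}
Define $\hat x_j=([W_j]-[W_{j-1}])/a_j$ for $1\le j\le N$, and $\hat x_i=0$ for all other species. Then $\hat x\ge0$ and $\Ex\,\hat x\le g(z)x_E$. The support $P_3$ of $\hat x$ has at most
\[
1+\frac{\log(1+L\Lambda)}{2z}=\Big(\frac1{2z}+o(1)\Big)\Lambda
\]
elements. As $f_i(u)\ge(1-\varepsilon)a_iu$ when $K_i\ge u/\omega$, and $[1]\le e^z$, a telescoping sum gives
\begin{equation}\label{tele}
F_{\hat x}(u)/u\ge(1-\varepsilon)[W(u)]-e^z .
\end{equation}

\medskip\noindent\emph{Step 6: the network.}
Let $\alpha=\varepsilon/(18R)$ and $\underline y=(1-\varepsilon)p+\alpha q+\hat x$, and consider the random variable
\[
Z=T_{P_1}(p)+C(\hat x)+\int_s^{\sqrt\rho}\frac{du}{F_{\underline y}(u)} .
\]
By (\ref{bad}), the set $X$ contributes $o(1)$ to this integral. So does the set where $F_p\ge1$. At any other point, we use (\ref{bulk}), (\ref{tele}) and $\alpha F_q(u)/u\ge e^z$ to get
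\[
F_{\underline y}(u)/u\ge(1-\varepsilon)^3\big(b(u)+[W(u)]\big).
\]
By (\ref{mean}), (\ref{good}) and (\ref{budget}),
\[
\Ex\,Z\le(1-\varepsilon)^{-4}g(z)\Big(T_{P_1}(p)+C(x_E)+\int_s^{\sqrt\rho}\frac{du}{F(u)}\Big)+o(1)\le(1-\varepsilon)^{-5}g(z)+o(1).
\]
Fix $\xi$ such that $Z\le\Ex\,Z$, and let $P'=P_1\cup P_2\cup P_3$. This pool has the required size.

We produce $\hat x$ in parallel pure cultures at the nutrient level $\varepsilon$. They use the flow $\nu=|\hat x|/(1-\varepsilon)$, which is $O(\rho^2)$ because $|\hat x|\le\rho^2C(\hat x)$. Their volume is at most $(1-\varepsilon)^{-2}C(\hat x)$, because $K_i\le\varepsilon\omega$ implies $f_i(\varepsilon)\ge(1-\varepsilon)f_i(1)$. Mixing them with the streams $p$ and $q$ gives
\[
y=(1-\alpha-\nu)p+\alpha q+\hat x\ \ge\ \underline y,\qquad S(y)\le3\rho+s+\nu\le\sqrt\rho,
\]
with $T_{P'}(y)\le T_{P_1}(p)+\varepsilon+(1-\varepsilon)^{-2}C(\hat x)$. Lemma \ref{build}(d) finally gives $V(P',s)\le(1-\varepsilon)^{-2}Z+\varepsilon$, which is the announced bound.
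\end{proof}

\subsection{A fixed number of species}

The last Proposition describes the beginning of the curve $k\mapsto\Gamma_k(s)$, where each additional species changes the order of magnitude of the ratio.

\begin{proposition}\label{fixed}
Fix a shape $h$ and an integer $k\ge1$. There are constants $c_1,c_2>0$ such that, for small $s$,
\[
c_1\Big(\frac{\log(1/s)}{\log\log(1/s)}\Big)^{\frac1{2k-1}}\le\Gamma_k(s)\le c_2\Big(\frac{\log(1/s)}{\log\log(1/s)}\Big)^{\frac1{2k-1}} .
\]
The lower bound is achieved by a pool of $k+1$ species, which depends on $s$.
\end{proposition}

\begin{proof}
Define $G$ by $G^{2k-1}\log G=L$. We have to show that $\Gamma_k(s)$ is of order $G$. We call $\log(1/u)$ the \emph{depth} of $u$.

\emph{Upper bound.} Let $S(x)\le s$, and normalize as in (\ref{norm}). Some species has $f_i(1/G)\ge F(1/G)\ge(\log G)/(6G)$. For large $G$, the set $P_0=\{i:f_i(1)\ge1/G\}$ is therefore non-empty, and its largest affinity $a_*$ is at least $(\log G)/6$. Put $\ell_j=G^{2j-1}a_*$, so that $6\ell_k\ge L$.

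Consider any $j$ with $1\le j\le k-1$ and $\ell_j\le L$. At $u_j=e^{-\ell_j}$ one has $F(u_j)/u_j\ge\ell_j/6$, to which $P_0$ contributes at most $a_*\le\ell_j/12$. Since $C(x)\le1$, there is $i_j\notin P_0$ with
\[
f_{i_j}(1)\,f_{i_j}(u_j)/u_j\ge\ell_j/12 .
\]
Let $y=\frac1k\big(\ee_*+\sum_jGf_{i_j}(1)\ee_{i_j}\big)$. It involves at most $k$ species, with $|y|\le1$ and $C(y)\le G$. By (\ref{minbound}), the depths in $[0,6\ell_1]$ contribute at most $7kG/h(1)$ to $I(y)$. At the depths in $[\ell_j,6\ell_{j+1}]$ one has $F_y(u)/u\ge G\ell_j/(12k)$, so they contribute at most $72kG$. These ranges cover $[0,L]$, and Proposition \ref{volume} gives $V_k(P,s)=O(G)$.

\emph{Lower bound.} Now let $\ell_0=\log G$, and $\ell_j=G^{2j-1}\log G$ for $1\le j\le k$, so that $\ell_k=L$. Take $K_0=1$, $m_0=\ell_0$, and
\[
K_j=e^{-4\ell_{j-1}},\qquad m_j=\sqrt{\ell_jK_j}\qquad(1\le j\le k).
\]
For $j\ge1$ and large $G$, one has $m_ja_j=\ell_j$, $m_j\le1/G$ and $m_j^2e^{\ell_{j-1}}\le1/G$.

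Let $y_0=1/2$, and $y_j=m_j$ for $j\ge1$. Then $|y|\le1$ and $C(y)=O(1)$. The ratio $F_y(u)/u$ is at least $h(1)\ell_0/2$ at all depths, and at least $h(1)\ell_j$ at depths beyond $4\ell_{j-1}$. So $I(y)=O(1)$, and $V(P,s)=O(1)$.

Suppose that species $j$ is removed. Let $x$ be an output of the remaining pool $P'$ with $S(x)\le s$, and let $\tau=T_{P'}(x)$. By (\ref{apriori}), $\sum_ix_i/m_i\le\tau$. If $j=0$, then $3/4\le|x|\le\tau/G$. If $j\ge1$, then (\ref{apriori}) and (\ref{minbound}) at depth $\ell_j$ give
\[
\frac{\ell_j}{6\tau}\le\ell_0+\tau\sum_{1\le i<j}\ell_i+\tau\sum_{i>j}m_i^2e^{\ell_j}\le\ell_0+\tau\sum_{1\le i<j}\ell_i+\frac{k\tau}G .
\]
Since $\ell_1=G\ell_0$, and $\ell_j=G^2\ell_{j-1}$ for $j\ge2$, in every case $\tau\ge cG$ for some $c>0$ depending only on $k$.
\end{proof}

\section{Numerical values}

Table \ref{table} gives some values of the limit in Theorem \ref{main}.
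\begin{table}[h]
\begin{center}
\begin{tabular}{c|c|c|c|c|c|}
$k/\log\log(1/s)$ & $1/8$ & $1/4$ & $1/2$ & $1$ & $2$\\
\hline
$\lim\Gamma_k(s)$ & $6.82$ & $1.81$ & $1.175$ & $1.042$ & $1.010$
\end{tabular}
\caption{\label{table}Limiting ratio of the volume with $k$ species to the volume with the whole pool, in the worst case.}
\end{center}
\end{table}

As $g(z)=1+z^2/6+O(z^4)$, doubling the number of species near saturation divides the worst-case excess volume by about four. These values are limits as $s\to0$. Our error terms decay very slowly, so the table should not be read as a prediction for a given plant. Propositions \ref{volume} and \ref{rough}, in contrast, hold for every $s\le1/4$.

\section{Conclusion}

For growth curves of a common shape, and in the limit of high removal, we have determined how many species are needed to guarantee a given fraction of the best performance of a pool, over all networks of chemostats. This number is proportional to $\log\log(1/s)$, and the constant is given by the law $\sinh z/z$. The mechanism combines the parallel pure cultures of \cite{DLR12} with a series of tanks: slow specialists are grown in small side streams, and each removes the nutrient over its own range of concentrations.

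Two questions remain. For concave growth curves of unrelated shapes, Propositions \ref{rough} and \ref{lower} show that the number of species needed for a bounded ratio is still of order $\log\log(1/s)$, but we have not determined the limit curve. Also, we have assumed that the pure cultures can be protected from contamination, and it would be interesting to know the law when every species can enter every tank.

\end{document}
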